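# Attaining Guaranteed Fairness Over the Set of Good Models with a Dimension-Free Pilot

Claude

*Autonomous unpublished manuscript*

## Abstract

When outcomes are recorded only for approved applicants and approval is confounded, many outcome distributions are compatible with the data. Each may admit an accurate model with small disparity, even though no single model works for all of them. We ask how many labels from a randomized pilot are needed to find such a model. We assume binary outcomes, a finite feature space of any size, a known distribution of features and decisions, and a known convex set of compatible distributions that contains the truth. For groups of non-negligible size, we show that $\tilde O(\varepsilon^{-2})$ labels suffice to find one deterministic model that attains, up to $O(\varepsilon)$, any loss and disparity target attainable under every compatible distribution. The bound does not depend on the model class or the number of features, and it is optimal up to logarithmic factors. Its main ingredient is a method for reusing holdout data that improves the $\varepsilon^{-3}$ rate given by differential privacy in this setting. For randomized models and a fixed number of bilinear criteria, we also determine the minimax error exponent of each individual problem, up to an arbitrarily small relaxation of the target.

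## 1 Introduction

A lender whose credit model has a disparate impact may be asked whether a comparably accurate model would have less. Coston, Rambachan and Chouldechova [1] formalize this question as the optimization of a disparity measure over the *set of good models*. They also address the fact that repayment is observed only for funded applicants. Their method, FaiRS, imputes the missing outcomes and optimizes on the completed data. Its guarantee requires unconfounded selection, positivity, oracle access to the outcome regression, and a model class of bounded complexity.

The first two conditions fail when loan officers use unrecorded information or apply a hard cutoff. The data then determine only a set of possible worlds, and an auditor may be able to show that

> in every compatible world, some good model has disparity at most $\Delta$.

This statement does not supply a model, because the right model can depend on the world. The lender could run a pilot that funds randomly chosen applicants. But pilot labels are expensive, and learning the missing outcomes takes more of them as the outcome model grows richer. How large must the pilot be to turn the existence statement into a model?

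We show that its size need not depend on the model class at all. The lender does not need a correct imputation. It needs one that is correct about the loss and disparity of the model selected from it. We call such an imputation *self-consistent*. When the compatible worlds form a convex set, we find one with $\tilde O(\varepsilon^{-2})$ labels, for any procedure that selects a model from completed data. Up to logarithms, this is the cost of evaluating one model fixed in advance.

The selected model attains the level guaranteed across worlds. The true world may admit a still better model, and no pilot of dimension-free size can find that model in general (§3.2).

**Contributions**: For binary outcomes, a known distribution of features and decisions on a finite set, and a convex set of compatible worlds, we

1. find a self-consistent imputation, and hence a deterministic model approximately attaining the guaranteed disparity, with $\tilde O(\varepsilon^{-2})$ pilot labels [§4];
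2. answer $T$ adaptively chosen statistical queries about the true world with $\tilde O(\varepsilon^{-2}\log T)$ labels [§4];
3. determine the error exponent for randomized models under $k$ bilinear criteria and any fixed pilot design, up to a small relaxation of the target [§5]; and
4. give a lending problem in which zero disparity is guaranteed, yet attaining it within $\varepsilon$ requires $\Omega(\varepsilon^{-2})$ labels [§6].

## 2 Background and Related Work

### 2.1 Rashomon Effect

Breiman [2] observed that quite different models often predict equally well. This multiplicity underlies the legal argument that firms should search for less discriminatory algorithms [3]. Laufer, Raghavan and Barocas [4] stress that such alternatives are hard to evaluate without held-out outcomes. We bound the number of outcomes that the entire search requires.

### 2.2 Selective Labels and Missing Data

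Under confounded selective labels [5], performance is only partially identified. Rambachan, Coston and Kennedy [6] bound predictive performance in this setting, and Liu, Molinari and Velez [7] study identification of the fairness-accuracy frontier. Robust policy learning [8] seeks one policy that is safe in all compatible worlds, which can fall short of the guaranteed disparity (§6). Kallus, Puli and Shalit [9] correct confounded data with a small experiment, assuming that the correction is parametric. We place no restriction on its complexity.

### 2.3 Adaptive Data Analysis

Our outer loop is the boosting argument used for regularity and multicalibration [10, 11] and for statistical query search problems [12]. It makes $O(\varepsilon^{-2})$ adaptive rounds of queries. Using fresh data in each round costs $\tilde O(\varepsilon^{-4})$ labels, and reusing data through differential privacy [13] costs $\tilde O(\varepsilon^{-3})$. The latter is the best bound we know how to derive from earlier work.

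Our improvement builds on guess-and-check validation and transcript counting [14, 15], exponentiated gradient updates [17], and an inequality of Csiszár [18]. To our knowledge, the new step is to let each of several holdout sets learn the overfitting of the previous one. The $\varepsilon^{-3}$ lower bound of Lyu and Talwar [16] does not apply. It concerns unrestricted distributions and answers that must also be accurate on the sample.

### 2.4 Approachability and Convex Statistical Problems

For randomized models and bilinear criteria, a worst-case $\varepsilon^{-2}$ rate follows from Blackwell's approachability theorem [19], which has been applied to online fairness [20]. Section 5 sharpens this to an exponent for each problem. That result follows the tradition of Donoho and Liu [21] and Juditsky and Nemirovski [22], who reduce the estimation of linear functionals over convex sets to two-point problems.

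Relative entropy balls are known to give asymptotically optimal decisions on a fixed finite alphabet [23], with finite-sample bounds that depend on its size. General upper bounds for convex model classes [24] involve a covering number. Our bounds involve neither quantity. For a fixed tuple of distributions, our exponent is the hypothesis exclusion exponent studied in [25].

## 3 Setting and Problem Formulation

An applicant has features $X$, a protected attribute $A\in\{0,1\}$, a funding decision $D\in\{0,1\}$ and an outcome $Y^*\in\{0,1\}$. The outcome is ordinarily observed only when $D=1$. The vector $W=(X,A,D)$ has distribution $P$ with finite support $\mathcal W$. No bound below depends on $|\mathcal W|$.

A *world* is a function $\mu:\mathcal W\to[0,1]$ giving the probability that $Y^*=1$. It defines a distribution $\theta_\mu$ of $(W,Y^*)$, with expectation $\mathbb E_\mu$. The true world is $\mu^*$.

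**Assumption 1.** The distribution $P$ is known, and $\mu^*$ belongs to a known closed convex set $\mathcal U$ of worlds.

With no assumption on selection, $\mathcal U$ fixes $\mu$ where $D=1$ and leaves it free where $D=0$. Pointwise sensitivity bounds, monotonicity restrictions and known aggregate default rates all preserve convexity. Under the selection assumptions of [1], $\mathcal U$ is a single point.

A *pilot* of size $n$ consists of $n$ independent draws from $\theta_{\mu^*}$. Pilot applicants are funded regardless of the decision $D$ that they would ordinarily receive.

One may also take $P$ to be the uniform distribution on a finite pool of records, with $\mu^*$ the vector of their realized outcomes. A uniformly random subset of the pool then serves as the pilot, since sampling with replacement can be simulated from sampling without replacement. Our guarantees then refer to the whole pool.

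### 3.1 Measures of Predictive Disparities

Let $\mathcal F$ be a class of models $f(X)\in[0,1]$ containing a benchmark $\tilde f$. For a loss $l$ with values in $[0,1]$, write $\operatorname{loss}_\mu(f)=\mathbb E_\mu[l(Y^*,f(X))]$. Following [1], we consider
$$\operatorname{disp}_\mu(f)=\beta_0\,\mathbb E_\mu[f(X)\mid\mathcal E_0]+\beta_1\,\mathbb E_\mu[f(X)\mid\mathcal E_1].$$
The events $\mathcal E_a$ depend on $(A,Y^*)$ and are assumed to have positive probability in every world in $\mathcal U$. Let $\pi_a$ denote their true probabilities.

With $(\beta_0,\beta_1)=(-1,1)$, the events $\{A=a\}$ give statistical parity. The events $\{A=a,Y^*=1\}$ and $\{A=a,Y^*=0\}$ give balance for the positive and the negative class.

### 3.2 Guaranteed Disparities over the Set of Good Models

For a tolerance $\tau\in[0,1]$, the set of good models in world $\mu$ is
$$\mathcal G(\mu)=\{f\in\mathcal F:\operatorname{loss}_\mu(f)\le(1+\tau)\operatorname{loss}_\mu(\tilde f)\}.$$
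We assume that the extrema over $\mathcal G(\mu)$ below are attained. The *guaranteed disparity* is
$$\Delta=\sup_{\mu\in\mathcal U}\ \min_{f\in\mathcal G(\mu)}|\operatorname{disp}_\mu(f)|.$$
It is the sharp upper bound that Assumption 1 places on the least disparity of a good model. The corresponding bounds for the two ends of the range of disparities are
$$\Delta_-=\sup_{\mu\in\mathcal U}\min_{f\in\mathcal G(\mu)}\operatorname{disp}_\mu(f),\qquad \Delta_+=\inf_{\mu\in\mathcal U}\max_{f\in\mathcal G(\mu)}\operatorname{disp}_\mu(f).$$

A standard example shows what a small pilot cannot do. Take $d$ equally likely rejected applicants with arbitrary deterministic outcomes, and allow all classifiers. Every such world has a perfect model. Yet after $n$ labels, any method has expected error at least $(1-n/d)/2$ in a uniformly random world. Dimension-free guarantees therefore fail for general nonconvex $\mathcal U$. Taking the convex hull of these worlds shows that they also fail relative to the best model in the true world.

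## 4 A Self-Consistent Approach to Optimizing over the Set of Good Models

### 4.1 Computing a Self-Consistent Imputation

A *search procedure* $\mathcal A$ maps a world to an output, such as a model, together with $k$ statistics $\phi_1,\dots,\phi_k:\mathcal W\times\{0,1\}\to[0,1]$ by which that output is judged. It could be FaiRS, an integer program or a neural network trainer. We require no continuity or stability. The procedure has no direct access to the pilot.

**Definition 1.** A world $\hat\mu\in\mathcal U$ is **$\varepsilon$-self-consistent** if every statistic returned by $\mathcal A(\hat\mu)$ satisfies $|\mathbb E_{\hat\mu}\phi_i-\mathbb E_{\mu^*}\phi_i|\le\varepsilon$.

**Algorithm 1: Self-consistent reject inference.**

1. Start from any $\hat\mu\in\mathcal U$.
2. Run $\mathcal A(\hat\mu)$. Obtain estimates $e_i$ of $\mathbb E_{\mu^*}\phi_i$ from Algorithm 2.
3. If $|e_i-\mathbb E_{\hat\mu}\phi_i|\le3\varepsilon/4$ for all $i$, return $\hat\mu$ and the output of $\mathcal A(\hat\mu)$.
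4. Otherwise take the first violating $i$, and let $\sigma$ be the sign of $e_i-\mathbb E_{\hat\mu}\phi_i$. Replace $\hat\mu$ by the $L^2(P)$ projection onto $\mathcal U$ of
$$\hat\mu+\tfrac{\varepsilon}{2}\,\sigma\,\big(\phi_i(\cdot,1)-\phi_i(\cdot,0)\big),$$
and return to step 2.

Later statistics depend on earlier answers, so their pilot averages can be badly biased. We therefore split the pilot into batches. The first batch is allowed to overfit, the second corrects the first, and so on.

Let $P_0$ be the product of $P$ and a fair coin, with expectation $\mathbb E_0$. It is known, and $\theta_\mu\le2P_0$ in every world. Write $\langle\nu,\phi\rangle$ for the integral of $\phi$ against a measure $\nu$.

**Algorithm 2: Holdout cascade.**

*Input:* accuracy $\alpha\in(0,1]$, number of queries $T$, and failure probability $\delta\in(0,1)$.

*Setup.* Let $J$ be the least positive integer with $3^{J-1}\ge43(J+1)^2/\alpha^2$. Set
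$$\gamma=\frac{\alpha}{J+1},\qquad\Lambda=\log\frac{8TJ}{\delta},\qquad n_B=\Big\lceil\frac{128\Lambda}{\gamma^2}\Big\rceil.$$
Take $J$ independent batches of size $n_B$, with empirical distributions $R_1,\dots,R_J$. Initialize functions $\psi_1=\dots=\psi_J=0$ on $\mathcal W\times\{0,1\}$. These persist across queries.

*On query $\phi$.* Set $v_0=0$. For $j=1,\dots,J$:

1. Form the guess $v=v_{j-1}+8\,\mathbb E_0[\phi\sinh\psi_j]\big/\mathbb E_0[\cosh\psi_j]$.
2. If $|\langle R_j,\phi\rangle-v|\le j\gamma$, set $v_j=v$ and move to the next level.
3. Otherwise level $j$ makes a *mistake*. Let $\sigma$ be the sign of $\langle R_j,\phi\rangle-v$, add $\sigma\gamma\phi/8$ to $\psi_j$, and repeat from step 1.

Answer $v_J$.

### 4.2 Error Analysis

**Theorem 1.** *Suppose the batches are drawn from a distribution $\theta\le2P_0$. Let up to $T$ queries with values in $[-1,1]$ be chosen adaptively from the previous answers. With probability at least $1-\delta$, Algorithm 2 answers every query $\phi$ within $\alpha$ of $\langle\theta,\phi\rangle$. It uses $O(\alpha^{-2}J^3\log(8TJ/\delta))$ observations, where $J=O(\log(2/\alpha))$.*

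The proof shows that a batch that has flagged $M$ mistakes responds exactly as some distribution within relative entropy $(M+1)\Lambda/n_B$ of the truth would. Each level after the first therefore has only a small difference between two distributions to learn. The bound on the number of mistakes falls by a factor of three per level, and the last level makes at most one.

**Theorem 2.** *Suppose Assumption 1 holds, and let $\varepsilon,\delta\in(0,1)$. For any search procedure with $k$ statistics, run Algorithm 1 with $\alpha=\varepsilon/4$ and $T=k(\lfloor4/\varepsilon^2\rfloor+1)$. With probability at least $1-\delta$, it returns an $\varepsilon$-self-consistent world after at most $4/\varepsilon^2+1$ calls to the procedure. The pilot has size*
$$O\!\left(\frac{1}{\varepsilon^2}\,\log^3\frac2\varepsilon\,\log\frac{2k}{\varepsilon\delta}\right),$$
*where the constant is universal.*

We apply this to the procedure that optimizes over $\mathcal G(\hat\mu)$.

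**Corollary 1.** *Suppose Assumption 1 holds, and let $\rho=2\varepsilon(|\beta_0|/\pi_0+|\beta_1|/\pi_1)$. A pilot of the size in Theorem 2 with $k=12$ yields, with probability at least $1-\delta$, models $f_\circ,f_-,f_+\in\mathcal F$ such that each has true loss at most $(1+\tau)\operatorname{loss}_{\mu^*}(\tilde f)+3\varepsilon$, and*
$$|\operatorname{disp}_{\mu^*}(f_\circ)|\le\Delta+\rho,\qquad\operatorname{disp}_{\mu^*}(f_-)\le\Delta_-+\rho,\qquad\operatorname{disp}_{\mu^*}(f_+)\ge\Delta_+-\rho.$$

Each output is a single member of $\mathcal F$, so any sparsity or interpretability requirement built into the class is preserved. The computational cost of optimizing over $\mathcal F$ remains inside $\mathcal A$.

## 5 Optimal Pilot Size for Randomized Models

Theorem 2 is a worst-case bound for a pilot that reveals outcomes directly. We now allow randomized models, as in [1], and characterize each problem individually.

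The pilot may have any fixed design in which the independent observations take values in a finite set and have a distribution $P_\mu$ that is affine in $\mu$. This covers funding probabilities that depend on features, pilots that exclude some applicants, and proxy outcomes with a known noise distribution.

Let $\mathcal Q$ be a convex set of decisions in a Euclidean space. Let $g_1,\dots,g_k:\mathcal Q\times\mathcal U\to[-1,1]$ be *bilinear criteria*, meaning affine in each argument separately. A decision $q$ *succeeds with slack $s$* in world $\mu$ if $g_i(q,\mu)\ge-s$ for all $i$.

For the parity measures of §3.1 and a target $t\in[0,1]$, take $q=(Q,u)$, where $Q$ is a finite mixture of models and $u\in[0,1-t]$. The mixture matters only through finitely many expectations. Averaging over $f\sim Q$, use the five criteria
$$\tfrac12\big[(1+\tau)\operatorname{loss}_\mu(\tilde f)-\operatorname{loss}_\mu(f)\big],\qquad\mathbb E_\mu[(f-u)1_{\mathcal E_a}],\qquad\mathbb E_\mu[(u+t-f)1_{\mathcal E_a}]\quad(a=0,1).$$
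Success with zero slack means that $Q$ is good and both group averages lie in the reported interval $[u,u+t]$.

**Definition 2.** A tuple $(\mu_1,\dots,\mu_k)\in\mathcal U^k$ is a **conflict** at slack $s$ if no $q$ satisfies $g_i(q,\mu_i)\ge-s$ for all $i$. The **conflict exponent** is
$$C(s)=\inf_{\text{conflicts at slack }s}\ \min_R\ \max_{i}\ \mathrm{KL}(R\,\|\,P_{\mu_i}),$$
where $R$ ranges over distributions of one observation and $\inf\emptyset=\infty$.

### 5.1 Error Analysis for Randomized Models

Let $\operatorname{err}_n(s)$ be the minimax probability, over $\mathcal U$, of failing with slack $s$ after $n\ge1$ observations.

**Theorem 3.** *Suppose Assumption 1 holds and the pilot and criteria are as above.*

*(a) For every $s$ and every $\varepsilon\in(0,1]$,*
$$\operatorname{err}_n(s+\varepsilon)\le k\,(9/\varepsilon)^{k-1}e^{-nC(s)}.$$

*(b) For every $\eta>0$ there is a constant $L$, depending only on $k$ and $\eta$, such that whenever $C(s)<\infty$,*
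$$\operatorname{err}_n(s)\ge\exp\{-(1+\eta)\,nC(s)-L(1+C(s))\}.$$

The function $C$ is nondecreasing. Hence $-n^{-1}\log\operatorname{err}_n(s)\to C(s)$ for all but countably many $s$.

When $0<C(s)<\infty$, failure probability $\delta$ at slack $s$ requires
$$n\ge\frac{\log(1/\delta)-L}{(1+\eta)C(s)}-L,$$
and at slack $s+\varepsilon$ it suffices that
$$n>\frac{\log(k/\delta)+(k-1)\log(9/\varepsilon)}{C(s)}.$$
The model class, the compatible worlds and the pilot design enter only through $C(s)$. The procedure in (a) fixes a menu of at most $(9/\varepsilon)^{k-1}$ decisions in advance and uses the pilot only to mix them.

The theorem also shows why statistical parity is special. There, only the loss criterion depends on the world. If the target is attainable in every world, there are no conflicts at slack zero. Part (a), applied to an uninformative pilot, then gives one decision that succeeds with slack $\varepsilon$ in all worlds. The next section shows that this fails for balance for the positive class.

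## 6 Application: A Stylized Lending Problem

Let $Y^*=1$ denote repayment. There are three equally likely types of applicant.

| Type | Group | Funded | Repayment probability |
|---|---|---|---|
| 1 | $A=1$ | yes | $1$ |
| 2 | $A=1$ | no | unknown $m\in[0,1]$ |
| 3 | $A=0$ | yes | $1$ |

Models are score vectors $f\in[0,1]^3$, and the loss is $|Y^*-f(X)|$. The benchmark is $\tilde f=(2/3,0,1)$, the tolerance is $\tau=0$, and disparity is balance for the positive class.

**Theorem 4.** *In this problem:*

*(a) In every world, the benchmark has absolute disparity at least $1/3$ and some good model has disparity zero.*

*(b) Any model or mixture that is good in every world has absolute disparity at least $1/6$ in some world.*

*(c) Let $0<\varepsilon\le1/72$. Suppose that in every world, with probability at least $1-\delta$, a procedure returns a model or mixture whose loss exceeds the benchmark's by at most $\varepsilon$ and whose absolute disparity is at most $\varepsilon$. Then its pilot has size at least $\log(1/(4\delta))/(200\varepsilon^2)$.*

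Here $\pi_0,\pi_1\ge1/3$. The pilot size in Corollary 1 is therefore optimal up to a factor polylogarithmic in $1/\varepsilon$.

## 7 Conclusion

Confounded selective labels can establish that a fairer good model exists without identifying it. When the compatible worlds form a convex set, finding a model that attains the guaranteed level takes about as many pilot labels as evaluating one model. For randomized models and a fixed number of criteria, the cost is governed by the hardest conflict among that many worlds. We leave open whether the extra logarithmic factors in Theorem 2 are necessary, and whether deterministic models admit a characterization like Theorem 3.

## A Proofs of Main Results

The proofs use Lemmas 1–4 from Appendix B.

### Proof of Theorem 1

Condition on any independent randomness used to choose the queries.

**Step 1: Each batch responds like a distribution near $\theta$.** Record the comparisons at level $j$ as a word over $\{+,-,0\}$, where $0$ denotes an accepted guess and a sign denotes a mistake. The run depends on batch $j$ only through this word.

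Condition on all batches other than $j$. Given a finite word $w$, simulate the run using the letters of $w$ as the outcomes of the comparisons at level $j$. This determines the query and the guess in each of those comparisons. Each outcome restricts some $\langle R_j,\phi\rangle$ to an interval. The event that the actual word begins with $w$ is therefore $\{R_j\in K_w\}$ for a convex, possibly empty, set $K_w$.

Call a word with $M$ signs *rare* if this event has conditional probability less than $e^{-(M+1)\Lambda}$. There are at most $2^M(T+1)^{M+1}\le(4T)^{M+1}$ words with $M$ signs and at most $T$ zeros. Thus the probability that some prefix of the actual word is rare is at most
$$\sum_{M\ge0}(4Te^{-\Lambda})^{M+1}=\sum_{M\ge0}\Big(\frac{\delta}{2J}\Big)^{M+1}\le\frac\delta J.$$
With probability at least $1-\delta$, no level has a rare prefix. We work on this event.

Fix any time in the run, and let $M_j$ be the number of mistakes at level $j$ so far. By Lemma 1, there is a distribution $\nu_j$ that gives the same outcome as $R_j$ in every comparison so far and satisfies
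$$\kappa_j:=\mathrm{KL}(\nu_j\|\theta)\le\frac{(M_j+1)\Lambda}{n_B}\le\frac{(M_j+1)\gamma^2}{128}.\tag{1}$$
Let $\nu_0$ be the zero measure and set $\kappa_0=1$.

**Step 2: A mistake bound.** Let $\Phi(\psi)=\log\mathbb E_0\cosh\psi$ and
$$V_j(\psi)=\langle\nu_j-\nu_{j-1},\psi\rangle-8\Phi(\psi).$$
Then $V_j(0)=0$, and Lemma 2 gives $V_j\le2(\kappa_j+\kappa_{j-1})$ everywhere.

We can write $\Phi(\psi)=\log\mathbb E\,e^{\xi\psi}$, where $\xi$ is an independent uniform sign. The second derivative of $\Phi$ in direction $\phi$ is thus a variance of $\xi\phi$, and is at most one. Its first derivative is $\Phi'(\psi;\phi)=\mathbb E_0[\phi\sinh\psi]/\mathbb E_0\cosh\psi$.

Consider a past mistake at level $j$, with query $\phi$ and sign $\sigma$, and let $\psi_j$ be the function held at that moment. Since $\nu_j$ and $\nu_{j-1}$ reproduce all past comparisons,
$$\sigma\big(\langle\nu_j,\phi\rangle-v_{j-1}-8\Phi'(\psi_j;\phi)\big)>j\gamma,\qquad|\langle\nu_{j-1},\phi\rangle-v_{j-1}|\le(j-1)\gamma.$$
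The derivative of $V_j$ at $\psi_j$ in direction $\sigma\phi$ therefore exceeds $\gamma$. The update raises $V_j$ by at least $\gamma^2/8-4(\gamma/8)^2=\gamma^2/16$. It follows that
$$M_j\le32(\kappa_j+\kappa_{j-1})/\gamma^2.\tag{2}$$

**Step 3: Geometric decay.** For $j=1$, (1) and (2) give $M_1\le(M_1+1)/4+32/\gamma^2$, so $M_1-1<43/\gamma^2$. For $j\ge2$ they give $M_j\le(M_j+M_{j-1}+2)/4$, that is,
$$M_j-1\le(M_{j-1}-1)/3.$$
These bounds hold at every time, so all loops terminate. The choice of $J$ gives $M_J-1<1$, and hence $M_J\le1$.

At the end of the run, (1) gives $\kappa_J\le\gamma^2/64$. Pinsker's inequality yields $\|\nu_J-\theta\|_1\le\sqrt{2\kappa_J}<\gamma$. Every answer is within $J\gamma$ of $\langle\nu_J,\phi\rangle$, and so within $(J+1)\gamma=\alpha$ of $\langle\theta,\phi\rangle$. The number of observations is $Jn_B$. $\square$

### Proof of Theorem 2

By Theorem 1, with probability at least $1-\delta$ the first $T$ estimates are accurate to $\varepsilon/4$. Consider a round that uses these estimates and does not terminate. Put $h=\phi_i(\cdot,1)-\phi_i(\cdot,0)$, so that $|h|\le1$. Then
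$$\sigma\,\mathbb E_P[(\mu^*-\hat\mu)h]=\sigma(\mathbb E_{\mu^*}\phi_i-\mathbb E_{\hat\mu}\phi_i)>\varepsilon/2.$$
In $L^2(P)$, it follows that
$$\|\hat\mu+\tfrac\varepsilon2\sigma h-\mu^*\|^2<\|\hat\mu-\mu^*\|^2-\tfrac{\varepsilon^2}{2}+\tfrac{\varepsilon^2}{4}.$$
Projection onto $\mathcal U$ does not increase the distance to $\mu^*\in\mathcal U$. The squared distance starts at no more than one, so there are fewer than $4/\varepsilon^2$ such rounds.

The algorithm therefore terminates within $T$ queries. At termination, each statistic has error at most $3\varepsilon/4+\varepsilon/4$. Substituting $\alpha$ and $T$ into Theorem 1 gives the pilot size. $\square$

### Proof of Corollary 1

Let $\mathcal A(\mu)$ return three members of $\mathcal G(\mu)$: a minimizer $f_\circ$ of $|\operatorname{disp}_\mu|$, a minimizer $f_-$ of $\operatorname{disp}_\mu$, and a maximizer $f_+$. For each of them use the statistics $l(Y^*,f)$, $f1_{\mathcal E_0}$ and $f1_{\mathcal E_1}$. Add $l(Y^*,\tilde f)$, $1_{\mathcal E_0}$ and $1_{\mathcal E_1}$, for a total of twelve.

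If $\hat\mu$ is $\varepsilon$-self-consistent, each returned $f$ satisfies
$$\operatorname{loss}_{\mu^*}(f)\le(1+\tau)\operatorname{loss}_{\hat\mu}(\tilde f)+\varepsilon\le(1+\tau)\operatorname{loss}_{\mu^*}(\tilde f)+3\varepsilon.$$
Let $N$ and $\hat N$ be the true and imputed means of $f1_{\mathcal E_a}$, and let $\hat\pi_a$ be the imputed probability of $\mathcal E_a$. Since $\hat N/\hat\pi_a\in[0,1]$,
$$\Big|\frac{\hat N}{\hat\pi_a}-\frac N{\pi_a}\Big|=\frac1{\pi_a}\Big|\frac{\hat N}{\hat\pi_a}(\pi_a-\hat\pi_a)+\hat N-N\Big|\le\frac{2\varepsilon}{\pi_a}.$$
The true and imputed disparities thus differ by at most $\rho$. The claims follow because $\hat\mu\in\mathcal U$. $\square$

### Proof of Theorem 3

**Part (a).** The bound is trivial if $C(s)=0$, so fix $0<r<C(s)$.

Choose a maximal set $\mathcal N$ of strictly positive probability vectors in $\mathbb R^k$ whose pairwise $\ell_1$ distances exceed $\varepsilon/2$. Every probability vector is within $\varepsilon/2$ of $\mathcal N$. Comparing volumes in dimension $k-1$ gives $|\mathcal N|\le(1+8/\varepsilon)^{k-1}\le(9/\varepsilon)^{k-1}$.

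For each $\lambda\in\mathcal N$, take $q_\lambda$ and $h_{\lambda,1},\dots,h_{\lambda,k}$ from Lemma 3. Let $\hat R$ be the empirical distribution of the pilot, and let $\hat g_{\lambda,i}$ be $\langle\hat R,h_{\lambda,i}\rangle$ clipped to $[-1,1]$. Choose a distribution $p$ on $\mathcal N$ that maximizes $\min_i\sum_\lambda p_\lambda\hat g_{\lambda,i}$, and return $\hat q=\sum_\lambda p_\lambda q_\lambda$.

By Lemma 3, every $R$ in the convex set $\{R:\langle R,h_{\lambda,i}\rangle>g_i(q_\lambda,\mu^*)\}$ has $\mathrm{KL}(R\|P_{\mu^*})>r$. By Lemma 1, $\hat R$ falls in this set with probability at most $e^{-nr}$. Outside an event of probability $k|\mathcal N|e^{-nr}$, we therefore have
$$\langle\hat R,h_{\lambda,i}\rangle\le\hat g_{\lambda,i}\le g_i(q_\lambda,\mu^*)\quad\text{for all }\lambda,i.$$
Here we used $g_i\in[-1,1]$ to account for the clipping.

The left inequality and Lemma 3 give $\sum_i\lambda_i\hat g_{\lambda,i}\ge-s-\varepsilon/2$. For any probability vector $\lambda'$, its nearest $\lambda\in\mathcal N$ then satisfies $\sum_i\lambda'_i\hat g_{\lambda,i}\ge-s-\varepsilon$. By the minimax theorem for matrix games, $\min_i\sum_\lambda p_\lambda\hat g_{\lambda,i}\ge-s-\varepsilon$. The right inequality now shows that $\hat q$ succeeds with slack $s+\varepsilon$. Let $r\uparrow C(s)$.

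**Part (b).** Fix $c>C(s)$. Choose a conflict at slack $s$ and a distribution $R$ with $\mathrm{KL}(R\|P_{\mu_i})\le c$ for all $i$.

Every decision fails in at least one of these $k$ worlds. For any procedure, the sum of its failure probabilities in these worlds is therefore at least $\sum_z\min_iP_{\mu_i}^{\otimes n}(z)$. Apply Lemma 4, divide by $k$, and let $c\downarrow C(s)$. This gives the claim with $L=L_0+\log k$. $\square$

### Proof of Theorem 4

Direct calculation gives
$$3\big(\operatorname{loss}_m(f)-\operatorname{loss}_m(\tilde f)\big)=(1-f_1)+(1-2m)f_2+(1-f_3)-\tfrac13,$$
$$\operatorname{disp}_m(f)=f_2+\frac{f_1-f_2}{1+m}-f_3.$$
Both expressions are affine in $f$, so a mixture can be replaced by its mean.

**Part (a).** The benchmark has disparity $\frac{2}{3(1+m)}-1\le-\frac13$. For $m\le1/2$, the model $(1,0,1/(1+m))$ is good and has zero disparity. For $m\ge1/2$, the same holds for $(1,1,1)$.

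**Part (b).** A model that is good at $m=0$ has $f_1-f_2\ge2/3$. Its disparities at $m=0$ and $m=1$ differ by $(f_1-f_2)/2\ge1/3$.

**Part (c).** Take $m=1/8$ and $m'=1/8+8\varepsilon<1/4$. Meeting the loss requirement at $m$ forces $(1-f_1)+f_2\le\frac43(\frac13+3\varepsilon)\le\frac12$. Hence
$$\operatorname{disp}_m(f)-\operatorname{disp}_{m'}(f)\ge\frac{4\varepsilon}{(9/8)(5/4)}>2\varepsilon,$$
and no output succeeds in both worlds.

The relative entropy of one pilot observation between the two worlds is at most $\frac13(8\varepsilon)^2/(m'(1-m'))\le200\varepsilon^2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $2\delta\ge\frac12e^{-200n\varepsilon^2}$. $\square$

## B Auxiliary Lemmas for Main Results

### B.1 Auxiliary Lemmas for the Proof of Theorem 1

The first lemma is due to Csiszár [18]. We include its short proof.

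**Lemma 1.** *Let $\hat R$ be the empirical distribution of $n$ independent draws from a distribution $\theta$ on a finite set. If $K$ is convex and $p=\Pr(\hat R\in K)>0$, then some $\nu\in K$ satisfies $n\,\mathrm{KL}(\nu\|\theta)\le\log(1/p)$.*

*Proof.* Let $\Pi$ be the law of the sample conditional on $\hat R\in K$. By symmetry, each marginal of $\Pi$ equals $\nu=\mathbb E[\hat R\mid\hat R\in K]$. This is a finite convex combination of points of $K$, so $\nu\in K$. Finally,
$$\log(1/p)=\mathrm{KL}(\Pi\|\theta^{\otimes n})=\mathrm{KL}(\Pi\|\nu^{\otimes n})+n\,\mathrm{KL}(\nu\|\theta).\qquad\square$$

**Lemma 2.** *Let $\theta\le2P_0$ and $\Phi(\psi)=\log\mathbb E_0\cosh\psi$. For all distributions $\nu,\nu'$ and all functions $\psi$,*
$$\langle\nu-\nu',\psi\rangle-8\Phi(\psi)\le2\,\mathrm{KL}(\nu\|\theta)+2\,\mathrm{KL}(\nu'\|\theta),$$
$$\langle\nu,\psi\rangle-8\Phi(\psi)\le2\,\mathrm{KL}(\nu\|\theta)+2.$$

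*Proof.* We use the variational inequality $\langle\nu,u\rangle\le\mathrm{KL}(\nu\|\theta)+\log\mathbb E_\theta e^u$.

Let $\psi'$ be an independent copy of $\psi$ under $\theta$. Jensen's inequality, symmetry, and convexity of $\cosh$ give
$$\mathbb E_\theta\,e^{(\psi-\mathbb E_\theta\psi)/2}\le\mathbb E\cosh\frac{\psi-\psi'}2\le\mathbb E_\theta\cosh\psi.$$
Since $\cosh\psi-1\ge0$ and $\theta\le2P_0$,
$$\mathbb E_\theta\cosh\psi\le2\,\mathbb E_0\cosh\psi-1\le e^{2\Phi(\psi)}.$$
Taking $u=(\psi-\mathbb E_\theta\psi)/2$ yields $\langle\nu-\theta,\psi\rangle\le2\,\mathrm{KL}(\nu\|\theta)+4\Phi(\psi)$. Adding the same inequality for $\nu'$ and $-\psi$ proves the first claim.

For the second, $\mathbb E_\theta e^\psi\le4\,\mathbb E_0\cosh\psi$, so $\langle\nu,\psi\rangle\le\mathrm{KL}(\nu\|\theta)+\log4+\Phi(\psi)$. Now use $\Phi\ge0$. $\square$

### B.2 Auxiliary Lemmas for the Proof of Theorem 3

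**Lemma 3.** *Let $0<r<C(s)$ and $\varepsilon>0$, and let $\lambda$ be a strictly positive probability vector. There are a decision $q$ and functions $h_1,\dots,h_k$ of one observation such that $\sum_i\lambda_ih_i\ge-s-\varepsilon/2$ pointwise, and*
$$\langle R,h_i\rangle\le g_i(q,\mu)\quad\text{whenever }\mu\in\mathcal U\text{ and }\mathrm{KL}(R\|P_\mu)\le r.$$

*Proof.* The set $S=\{(\mu,R):\mu\in\mathcal U,\ \mathrm{KL}(R\|P_\mu)\le r\}$ is nonempty. It is convex and compact because relative entropy is jointly convex and lower semicontinuous.

Let $H$ be the linear space of tuples $h$ with $\sum_i\lambda_ih_i\equiv0$. On $(\mathcal Q\times H)\times S^k$, define
$$\Gamma=\sum_i\lambda_i\big(g_i(q,\mu_i)-\langle R_i,h_i\rangle\big).$$

Fix a point of $S^k$. There are two cases.

- If $R_i\ne R_j$ for some $i,j$, take $h_i=u/\lambda_i$, $h_j=-u/\lambda_j$ and the other components zero. A suitable function $u$ makes $\Gamma$ arbitrarily large.
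- If all the $R_i$ coincide, the terms in $h$ cancel. The worlds do not form a conflict because $r<C(s)$, so some $q$ gives $\Gamma\ge-s$.

Thus $\min_{S^k}\sup_{q,h}\Gamma\ge-s$.

The function $\Gamma$ is continuous and affine in each of its two blocks of arguments. Both domains are convex and $S^k$ is compact, so Sion's theorem [26] allows us to exchange the minimum and the supremum. Hence some $(q,h)$ has $\min_{S^k}\Gamma\ge-s-\varepsilon/2$.

This minimum equals $\sum_i\lambda_ib_i$, where $b_i=\min_{(\mu,R)\in S}\big(g_i(q,\mu)-\langle R,h_i\rangle\big)$. The functions $h_i+b_i$ have both required properties. $\square$

**Lemma 4.** *For every $k$ and $\eta>0$ there is a constant $L_0$ with the following property. If distributions on a finite set satisfy $\mathrm{KL}(R\|P_i)\le c<\infty$ for $i=1,\dots,k$, then for every $n$,*
$$\sum_z\min_iP_i^{\otimes n}(z)\ge\exp\{-(1+\eta)nc-L_0(1+c)\}.$$

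*Proof.* On the support of $R$, put $\ell_i=\log(R/P_i)$. Let $\chi(x)=x-1+e^{-x}\ge0$, so that $\mathbb E_R\chi(\ell_i)\le c$.

Choose $B_0\ge4k$ large enough that
$$\frac{4k}{B_0}+\frac{1+(k+1)/\sqrt{B_0}}{1-2k/B_0}\le1+\frac\eta2.\tag{3}$$
Let $B=B_0(1+c)$ and $G=\{\max_i\ell_i\le B\}$. By Markov's inequality,
$$p:=R(G^c)\le\frac{kc}{B-1}\le\frac{2kc}B\le\frac{2k}{B_0}\le\frac12.$$

We have $\chi(x)\ge x^2/2$ for $x\le0$ and $\chi(x)\ge x^2/(2+x)$ for $x\ge0$. Consequently, $x^2\le(B+2)\chi(x)$ for $x\le B$, and $-x\le\chi(x)/\sqrt B+\sqrt B/2$ for all $x$. The last inequality gives $-\mathbb E_R[\ell_i1_{G^c}]\le(k+1)c/\sqrt B$. Under $R(\cdot\mid G)$, therefore,
$$\mathbb E\,\ell_i\le\frac{c\,(1+(k+1)/\sqrt B)}{1-p},\qquad\mathbb E\,\ell_i^2\le2(B+2)c.$$

Let $S_i$ be the sum of $\ell_i$ over $n$ independent draws from $R(\cdot\mid G)$. Restricting the sum to $G^n$ and applying Jensen's inequality,
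$$-\log\sum_z\min_iP_i^{\otimes n}(z)\le-n\log(1-p)+\mathbb E\max_iS_i\le2np+\max_i\mathbb ES_i+\Big(\sum_i\operatorname{Var}S_i\Big)^{1/2}.$$
By (3), the first two terms total at most $(1+\eta/2)nc$. The last is at most
$$\sqrt{2kn(B+2)c}\le\eta nc/2+k(B+2)/\eta.$$
The claim follows with $L_0=k(B_0+2)/\eta$. $\square$
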